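# The approximation power of a Hawkes model with CARMA(p,q) intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARMA(p,q)-Hawkes process is a Markovian model for event counts whose autocorrelation function need not be monotone. We determine how accurately it can approximate other Hawkes processes, as a function of both orders. For an excitation that starts after a latency $M$ and lasts for a time $\ell$, the worst-case Wasserstein error of the best non-negative CARMA(p,q) kernel has the exact order
$$\frac{M}{p^{2/3}(q+1)^{1/3}}+\frac{\ell}{q+1},$$
uniformly in $0\le q<p$. Under a mild condition on the window, the same expression, capped at one, is the exact order of the error in the autocorrelation function of the counts. With real eigenvalues the first denominator becomes $\sqrt{p(q+1)}$. In particular, the least coefficient of variation of a density whose Laplace transform has $p$ poles and at most $q$ zeros is of order $p^{-2/3}(q+1)^{-1/3}$.

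## 1. Introduction

Earthquakes, insurance claims and market orders tend to arrive in clusters. The process of Hawkes (1971) explains this by letting each event raise the intensity of later ones through a kernel. An exponential kernel makes the model Markovian, but it forces the autocorrelation of the counts to decrease with the lag.

Mercuri, Perchiazzo and Rroji (2022) remove this restriction, and keep the Markov property, by giving the intensity CARMA(p,q) dynamics. They compute the autocorrelation function in closed form and exhibit a non-monotone CARMA(3,1) example. This leaves open the question that motivates the model: which dependence structures can be fitted with given orders $p$ and $q$, and how accurately? The main difficulty is that the kernel must be non-negative. The explicit criteria for this, due to Tsai and Chan (2005), cover only special configurations of roots.

The closest earlier results come from three areas.

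a) Hawkes processes can be approximated by Markovian ones built from Erlang kernels (see Duarte, Löcherbach and Ost 2019).

b) A normalized non-negative CARMA kernel is a matrix-exponential density. Aldous and Shepp (1987) prove that a phase-type law of order $p$ has squared coefficient of variation at least $1/p$. Horváth, Horváth and Telek (2020) and Mészáros and Telek (2022) find numerically that matrix-exponential laws do much better. Battagliola and Peralta (2026a, 2026c) prove the upper bounds $O(p^{-2}\log^3p)$ and $O(p^{-2})$. Battagliola and Peralta (2026b) solve the problem for real poles, where the minimum is asymptotic to $\pi^2/p^2$. These results constrain $p$ only.

c) For ladder networks used as delay lines, a classical rule makes the number of sections proportional to the power $3/2$ of the ratio of delay to rise time (Millman and Taub 1956). This is the exponent that we find for $q=0$. The rule concerns one particular network, whose impulse response changes sign.

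In this paper we answer the question for all orders, with matching upper and lower bounds. The main results are Proposition 1 for the coefficient of variation, Proposition 2 for the kernel and Proposition 3 for the autocorrelation function. They show that the two orders have different roles. In the worst case the shape of the excitation is resolved by $q$ alone, so no increase of $p$ compensates for a bounded $q$. The latency is resolved by $p^{2/3}(q+1)^{1/3}$, and this rate requires complex eigenvalues when $q=o(p)$. To our knowledge, the dependence on $q$ and the results on autocorrelations are new.

Section 2 recalls the autocorrelation of Hawkes counts and Section 3 describes the CARMA kernels. Section 4 treats the approximation of the kernel, Section 5 that of the autocorrelation, and Section 6 applies the results to seasonal dependence. Section 7 contains closing remarks. Two longer proofs are in the appendices.

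## 2. The Hawkes process and the autocorrelation of its counts

A stationary Hawkes process $N$ has intensity
$$\lambda_t=\mu+\int_{(-\infty,t)}h(t-s)\,\mathrm dN_s,\qquad \mu>0,\quad h\ge0,\quad \eta:=\int_0^\infty h<1 .$$
We write $h(t)\,\mathrm dt=\eta F(\mathrm dt)$. Then $F$ is the law of the delay between an event and an event that it triggers (Hawkes and Oakes 1974).

We identify densities with laws and write $\hat F(s)=\int e^{-st}F(\mathrm dt)$. The Wasserstein distance $\mathcal W(F,F')$ is the least value of $\mathbb E|X-X'|$ over couplings of $F$ and $F'$. It satisfies
$$|\hat F(i\omega)-\hat F'(i\omega)|\le|\omega|\,\mathcal W(F,F').\tag{1}$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, while $c_r$ and $C_r$ depend only on $r$. The symbol $\asymp$ means equality up to absolute factors.

The covariance measure of $N$ is proportional to the convolution of $U=\sum_{k\ge0}\eta^kF^{*k}$ with its reflection. This is the time-domain form of the spectrum in Hawkes (1971). Let $Y,Y'$ be independent with law $(1-\eta)U$. Each is a geometric sum of independent delays, and
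$$\frac1{\mathbb Ee^{-sY}}=1+\frac{\eta}{1-\eta}\bigl(1-\hat F(s)\bigr),\qquad \operatorname{Re}s\ge0.\tag{2}$$
Take the length of the counting intervals as the unit of time and put $\Lambda(x)=(1-|x|)_+$. The autocorrelation of the counts at lag $d\in\mathbb Z$ is
$$\rho_{\eta,F}(d)=\frac{v(d)}{v(0)},\qquad v(d):=\mathbb E\,\Lambda(Y-Y'-d).\tag{3}$$
We also use (3) as a definition when $F$ has atoms, and we write $\|v\|_1=\sum_{d\in\mathbb Z}|v(d)|$. Note that $\|v\|_1=1$, that $v(0)\ge(1-\eta)^2$, and that
$$\sum_d|\Lambda(x-d)-\Lambda(y-d)|\le2\min\{1,|x-y|\}.\tag{4}$$

**Lemma 1.** *For $0<r<1$ we have $\|\rho_{r,F}-\rho_{r,F^*}\|_1\le C_r\min\{1,\mathcal W(F,F^*)\}$.*

*Proof.* Couple the geometric sums term by term, so that $\mathbb E|Y-Y^*|\le\frac r{1-r}\mathcal W(F,F^*)$. By (4), $\|v-v^*\|_1\le C_r\min\{1,\mathcal W(F,F^*)\}$. Both denominators in (3) are at least $(1-r)^2$. ∎

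## 3. Non-negative CARMA(p,q) kernels

The kernel of a CARMA(p,q)-Hawkes process is $h(t)=\mathbf b^\top e^{\mathbf At}\mathbf e$. Its Laplace transform is $b(s)/a(s)$, where
$$a(s)=s^p+a_1s^{p-1}+\dots+a_p,\qquad b(s)=b_0+b_1s+\dots+b_qs^q,$$
and the roots of $a$ are the eigenvalues of $\mathbf A$.

**Definition 1.** For $0\le q<p$, let $\mathcal G(p,q)$ be the set of probability densities $g$ on $(0,\infty)$ with $\hat g=b/a$, where $a,b$ are real polynomials, $\deg a\le p$, $\deg b\le q$, and all roots of $a$ have negative real part. Let $\mathcal G_{\mathbb R}(p,q)$ be the subset for which these roots are real. The mean and standard deviation of $g$ are denoted by $D(g)$ and $\sigma(g)$.

The stationary models of orders at most $(p,q)$ thus have kernels $\eta g$ with $0<\eta<1$ and $g\in\mathcal G(p,q)$. Both classes are invariant under changes of time scale, and orders add under convolution. Repeated roots are allowed; Remark 2 shows that this is immaterial.

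We need two families with a single real pole. Densities of this polynomial-square type, and their analysis by Gaussian quadrature, appear in Battagliola and Peralta (2026b).

**Lemma 2.**

*(a) For integers $\alpha,m\ge0$ there is a density $k_{\alpha,m}(t)=t^\alpha e^{-t}Q(t)^2$ with $\deg Q=m$ such that*
$$|D(k_{\alpha,m})-\alpha-1|\le4\sqrt{(m+1)(m+1+\alpha)},\qquad \sigma(k_{\alpha,m})\le4\sqrt{1+\alpha/(m+1)}.$$
*It belongs to $\mathcal G_{\mathbb R}(\alpha+2m+1,2m)$.*

*(b) For $m\ge12$, $\ell>0$ and every law $F$ on $[0,\ell]$, there is $g\in\mathcal G_{\mathbb R}(2m+1,2m)$ with $\mathcal W(F,g)\le16\ell/m$.*

*Proof.* Let $x_1<x_2$ be zeros of the Laguerre polynomial $L^{(\alpha)}_{m+2}$. Let $Q$ be the multiple of $L^{(\alpha)}_{m+2}(t)/((t-x_1)(t-x_2))$ that makes $t^\alpha e^{-t}Q^2$ a density. Gaussian quadrature with $m+2$ nodes has positive weights and is exact up to degree $2m+3$ (Szegő 1975, §3.4). Hence this density has the same first two moments as a law on $\{x_1,x_2\}$. Its transform is a combination of $(1+s)^{-j}$ for $\alpha+1\le j\le\alpha+2m+1$, which gives the orders.

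(a) The zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2j+\alpha+1$, $0\le j\le m+1$, and off-diagonal entries $\sqrt{j(j+\alpha)}$, $1\le j\le m+1$. By Gershgorin's theorem they lie within $4\sqrt{(m+1)(m+1+\alpha)}$ of $\alpha+1$. Choose the smallest of the $m+1$ gaps and use $\sigma\le(x_2-x_1)/2$.

(b) Take $\alpha=0$ and rescale so that $\ell=m/2$. The function $y=t^{1/2}e^{-t/2}L^{(0)}_{m+2}(t)$ solves
$$y''+\Bigl(\frac{m+5/2}{t}+\frac1{4t^2}-\frac14\Bigr)y=0$$
(Szegő 1975, §5.1). The coefficient exceeds $3/4$ on $(0,m+2)$. By Sturm comparison, every open subinterval of length $4$ contains a zero. For $x\in[0,m/2]$, the first two zeros above $x$ therefore give a density $k^x$ with $\int(t-x)^2k^x(t)\,\mathrm dt\le64$. The mixture $g=\int k^xF(\mathrm dx)$ has the same orders and satisfies $\mathcal W(F,g)\le8$. ∎

## 4. Best approximation of the kernel by a CARMA(p,q) model

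For $M,\ell\ge0$, let $\mathcal P(M,\ell)$ be the set of laws on $[M,M+\ell]$, and put
$$\mathcal E_{p,q}(M,\ell)=\frac{M}{p^{2/3}(q+1)^{1/3}}+\frac{\ell}{q+1},\qquad 
\mathcal E^{\mathbb R}_{p,q}(M,\ell)=\frac{M}{\sqrt{p(q+1)}}+\frac{\ell}{q+1}.$$
All lower bounds come from the law
$$F_{M,\ell}=\tfrac13\delta_M+\tfrac23\delta_{M+\ell}.$$

### 4.1. Lower bounds from the phase of the transform

We use a localized form of the gain–phase relation of Bode (1945). Let $\mathcal Hf(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(t)}{t-\omega}\,\mathrm dt$. This Hilbert transform is an isometry of $L^2(\mathbb R)$.

**Lemma 3.** *Let $g\in\mathcal G(p,q)$ satisfy $|\hat g(i\omega)|\ge1/4$ on $[-1,1]$. Put $u(\omega)=-\log|\hat g(i\omega)|$, and let $\theta$ be the continuous branch of $-\arg\hat g(i\omega)$ on $[-1,1]$ with $\theta(0)=0$. Suppose that $|\theta(\omega)-D\omega|\le\pi/2$ on $[-1,1]$ for some $D\ge0$. Then:*

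*(a) $D\le150\,p^{2/3}(q+1)^{1/3}$.*

*(b) On $(-1,1)$ we have $\theta=\theta_B+\mathcal H(u\mathbf 1_{[-1,1]})+\theta_1$, where $\theta_B$ is non-decreasing, $|\theta_B|\le\pi q$, and $|\theta_1''|\le C(q+1)$ on $[-\frac12,\frac12]$.*

*(c) If $g\in\mathcal G_{\mathbb R}(p,q)$, then $D\le C\sqrt{p(q+1)}$.*

*Proof.* Let $B(s)=\prod_k(1-s/z_k)/(1+s/\bar z_k)$, the product being over the zeros of $b$ with positive real part. Then $|B(i\omega)|=1$, and $\theta_B(\omega)=-\arg B(i\omega)$ is odd, non-decreasing and bounded by $\pi q$.

The real rational function $\hat g/B$ has no zeros or poles in the open right half-plane. There, the logarithm of its modulus is the Poisson integral of its boundary values, as one checks for each linear factor. Since $u$ is even,
$$\Phi(s):=-\log\frac{\hat g(s)}{B(s)}=\frac1\pi\int_{\mathbb R}\frac{s\,u(t)}{s^2+t^2}\,\mathrm dt,\qquad\operatorname{Re}s>0.\tag{5}$$
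Also $u\ge0$, because $g$ is a probability density. Split the integral at $|t|=1$ and let $s\to i\omega$. This gives the decomposition in (b), with
$$\theta_1(\omega)=\sum_{j\ge0}m_j\omega^{2j+1},\qquad m_j=\frac1\pi\int_{|t|>1}\frac{u(t)}{t^{2j+2}}\,\mathrm dt,\qquad m_0\ge m_1\ge\dots\ge0 .$$
As $u\le\log4$ on $[-1,1]$, the Hilbert transform term has $L^2$ norm below $2$. Therefore
$$\|\theta_1(\omega)-D\omega\|_{L^2(0,1)}\le4(q+1).$$

The functions $3\omega-2$ and $12-15\omega$ have norms $1$ and $\sqrt{39}$ in $L^2(0,1)$. Their integrals against $\omega^k$ are, respectively,
$$\frac{k-1}{(k+1)(k+2)}\qquad\text{and}\qquad\frac{3(3-k)}{(k+1)(k+2)}.$$
We integrate $\theta_1-D\omega$ against each of them, term by term. The Cauchy–Schwarz inequality and $m_j\ge0$ give
$$m_1\le40(q+1),\qquad D\le m_0+25(q+1).\tag{6}$$
The first inequality completes (b).

Now take a real $s\ge1$. Each pole of $\hat g/B$ contributes at most $1/s$ to $\operatorname{Re}\Phi'(s)$, and each zero contributes a non-positive amount. Thus $\Phi'(s)\le p/s$. On the other hand,
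$$\frac{\partial}{\partial s}\,\frac{s}{s^2+t^2}=\frac{t^2-s^2}{(t^2+s^2)^2}\ge\max\Bigl\{-1,\ \frac1{t^2}-\frac{3s^2}{t^4}\Bigr\}.$$
Using the first bound for $|t|\le1$ and the second for $|t|>1$ in (5), we get $\Phi'(s)\ge m_0-3s^2m_1-1$. Together with (6),
$$D\le\frac ps+120(q+1)s^2+1+25(q+1).$$
The choice $s=(p/(q+1))^{1/3}$ proves (a).

For (c), normalize $a(s)=\prod_j(1+\tau_js)$ with $\tau_j>0$. Chebyshev's growth bound for the polynomial $|b(i\omega)|^2$, whose degree is at most $2q$, gives
$$|a(i)|^2\le16|b(i)|^2\le16^{q+1}\max_{|\omega|\le1/2}|b(i\omega)|^2\le16^{q+1}|a(i/2)|^2 .$$
Since $\log\frac{1+\tau^2}{1+\tau^2/4}\ge c\arctan^2\tau$, it follows that $\sum_j\arctan^2\tau_j\le C(q+1)$. Finally,
$$D-\frac\pi2\le\theta(1)\le\sum_j\arctan\tau_j+\pi q\le C\sqrt{p(q+1)}.\qquad∎$$

**Lemma 4.** *There is an absolute constant $\varepsilon_0\in(0,\frac1{12}]$ with the following property. If $g\in\mathcal G(p,q)$ and $|\hat g(i\omega)-\hat F_{M,\ell}(i\omega)|\le\varepsilon_0$ for $|\omega|\le\Omega$, then $\Omega\,\mathcal E_{p,q}(M,\ell)\le C$. If moreover $g\in\mathcal G_{\mathbb R}(p,q)$, then $\Omega\,\mathcal E^{\mathbb R}_{p,q}(M,\ell)\le C$.*

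*Proof.* Rescale so that $\Omega=1$. The transform
$$\hat F_{M,\ell}(i\omega)=\tfrac23e^{-i(M+\ell)\omega}\bigl(1+\tfrac12e^{i\ell\omega}\bigr)$$
has modulus at least $1/3$, and its last factor has argument at most $\pi/6$ in absolute value. So Lemma 3 applies with $D=M+\ell$ and bounds the term in $M$. It remains to prove $\ell\le C(q+1)$, and we may assume $\ell\ge8\pi$.

Put $c_k=(-1)^{k-1}2^{-k}/k$ and $\chi(\omega)=\sum_{k\ge1}c_k\sin k\ell\omega$. Taking logarithms on $[-1,1]$,
$$u=\log\tfrac32-\sum_kc_k\cos k\ell\omega+O(\varepsilon_0),\qquad\theta=(M+\ell)\omega-\chi+O(\varepsilon_0).$$
For $|\omega|\le\frac12$, an integration by parts over $|t|>1$ shows that the Hilbert transform of $\mathbf 1_{[-1,1]}(t)\cos\xi t$ equals $-\sin\xi\omega+O(1/\xi)$. Lemma 3(b) then gives, on $[-\frac12,\frac12]$,
$$2\chi=-\theta_B+\psi_1+\psi_2,\qquad|\psi_1''|\le C(q+1),\qquad\|\psi_2\|_{L^2}\le C(\varepsilon_0+1/\ell).$$
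Here $\psi_1=(M+\ell)\omega-\theta_1-\log\frac32\cdot\mathcal H\mathbf 1_{[-1,1]}$.

Apply the centred second difference with step $\pi/\ell$, and take norms in $L^1(-\frac14,\frac14)$. The left side becomes $-8\sum_{k\text{ odd}}c_k\sin k\ell\omega$. Its modulus is at least $\frac83|\sin\ell\omega|$, because $|\sin kx|\le k|\sin x|$. Its norm is therefore at least $c$.

On the right side, $\theta_B$ is monotone with total increase at most $2\pi q$, so it contributes at most $4\pi^2q/\ell$. The term $\psi_1$ contributes at most $C(q+1)/\ell^2$. Hence
$$c\le C(q+1)/\ell+C\varepsilon_0,$$
with constants that do not depend on $\varepsilon_0$. A sufficiently small $\varepsilon_0$ gives the claim. ∎

### 4.2. The most concentrated kernels of given orders

The polynomial $1+s+s^2/2$ is stable and agrees with $e^s$ to second order. For $n\ge2$ put
$$A(s)=(1+s+s^2/2)^{-n}=e^{-ns+n\kappa(s)},\qquad\kappa(0)=0,\quad\kappa'(s)=\frac{s^2}{2+2s+s^2}.$$
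For real $s\ge0$ we have $0\le\kappa'(s)\le s^2/2$ and $0\le\kappa''(s)\le s$. For complex $|s|\le\frac12$ we have $|\kappa(s)|\le|s|^3/2$.

By Watson (1944, §13.2), $A$ is the Laplace transform of
$$\gamma(t)=\frac{\sqrt{2\pi}}{\Gamma(n)}\,t^\nu e^{-t}J_\nu(t),\qquad\nu=n-\tfrac12 .$$
This function changes sign. The next lemma, proved in Appendix A, shows that a small exponential damping makes its first positive lobe dominant.

**Lemma 5.**

*(a) On $(0,\nu]$ we have $\gamma>0$ and $\gamma'(t)/\gamma(t)\ge\sqrt{1-t/\nu}$.*

*(b) There is an absolute constant $C_0\ge7$ such that, if $0<s\le\frac12$ and $ns^3\ge C_0$, the interval $I_s=[n-2ns^2,\,n-ns^2/7]$ lies in $(0,\nu]$ and*
$$\int_{(0,\infty)\setminus I_s}e^{-st}|\gamma(t)|\,\mathrm dt\le\tfrac14A(s).$$

Let $0<x\le\frac14$ with $nx^3\ge C_0$. Put $\gamma_x(t)=e^{-2xt}\gamma(t)/A(2x)$, and convolve it with the exponential density of rate $x$:
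$$g_0(t)=\int_0^t\gamma_x(t-y)\,xe^{-xy}\,\mathrm dy=\frac{xe^{-xt}}{A(2x)}\,G(t),\qquad G(t)=\int_0^te^{-xy}\gamma(y)\,\mathrm dy.\tag{7}$$
By Lemma 5, $G$ is positive on $(0,\nu]$ and
$$G(t)\ge\tfrac34A(x)\qquad\text{for }t\ge\nu.\tag{8}$$
Hence $g_0$ is a strictly positive member of $\mathcal G(2n+1,0)$. Differentiating $\log\hat g_0$ at zero gives
$$D(g_0)=n-n\kappa'(2x)+\frac1x,\qquad\sigma(g_0)^2=n\kappa''(2x)+\frac1{x^2}.\tag{9}$$

**Proposition 1.** *Uniformly in $0\le q<p$,*
$$\inf_{g\in\mathcal G(p,q)}\frac{\sigma(g)}{D(g)}\asymp\frac1{p^{2/3}(q+1)^{1/3}},\qquad\inf_{g\in\mathcal G_{\mathbb R}(p,q)}\frac{\sigma(g)}{D(g)}\asymp\frac1{\sqrt{p(q+1)}}.$$

*Proof.* Since $\mathcal W(g,\delta_{D(g)})\le\sigma(g)$, the lower bounds follow from (1) and Lemma 4 with $M=D(g)$, $\ell=0$ and $\Omega=\varepsilon_0/\sigma(g)$. For the upper bounds we may assume that $p$ is large, since the exponential density covers bounded $p$.

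For real roots take $k_{\alpha,m}$ with $m=\lfloor q/200\rfloor$ and $\alpha=p-2m-1$. If $p\ge200$, Lemma 2(a) gives $D\ge p/2$ and $\sigma\le4\sqrt{p/(m+1)}$, as required.

For general roots and bounded $q$, take $g_0$ with $n=\lfloor(p-1)/2\rfloor$ and $x=(C_0/n)^{1/3}$. By (9), $D(g_0)\ge n/2$ and $\sigma(g_0)\le Cn^{1/3}$.

For large $q$ we use Appendix B. It provides an absolute constant $m_*$ such that, whenever $m_*\le m\le n/8$,
$$\text{some }g\in\mathcal G(2n+4m+2,\,4m+1)\text{ satisfies }\ \frac{\sigma(g)}{D(g)}\le Cn^{-2/3}m^{-1/3}.\tag{10}$$
If $q\ge40m_*$, apply (10) with $m=\lfloor q/40\rfloor$ and $n=\lfloor p/3\rfloor$. ∎

### 4.3. Exact order of approximation

**Proposition 2.** *Uniformly in $0\le q<p$ and $M,\ell\ge0$,*
$$\sup_{F\in\mathcal P(M,\ell)}\ \inf_{g\in\mathcal G(p,q)}\mathcal W(F,g)\asymp\mathcal E_{p,q}(M,\ell).$$
*The same holds with $\mathcal G_{\mathbb R}$ and $\mathcal E^{\mathbb R}$ in place of $\mathcal G$ and $\mathcal E$.*

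*Proof.* For the lower bound apply Lemma 4 with $\Omega=\varepsilon_0/\mathcal W(F_{M,\ell},g)$.

For the upper bound, write $F=\delta_M*F_0$ with $F_0$ supported in $[0,\ell]$. A density with mean $M$ is within its standard deviation of $\delta_M$. So Proposition 1 approximates $\delta_M$ within a constant times the first term of $\mathcal E$, or of $\mathcal E^{\mathbb R}$. If $M=0$, let the mean tend to zero. This suffices when $q<96$ or $\ell=0$.

Otherwise put $m=\lfloor q/8\rfloor$. Approximate $F_0$ by Lemma 2(b), and approximate $\delta_M$ with the orders $(p-2m-1,q-2m-1)$, which are at least $(p/2,q/2)$. The convolution of the two densities has orders at most $(p,q)$, and its error is at most the sum of the two errors. ∎

**Remark 1.** For general roots, the proofs of Lemmas 3 and 4 use $q$ only as a bound on the number of zeros of $b$ with positive real part. Kernels without such zeros stay at distance at least $c(Mp^{-2/3}+\ell)$ from $F_{M,\ell}$, whatever $q$ is. This applies to invertible moving average polynomials. It also applies to every kernel covered by the explicit criteria (b), (c), (e) and (f) in Mercuri et al. (2022, Proposition 2).

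**Remark 2.** The results are unchanged if $a$ must have exactly $p$ distinct roots. The lower bounds persist on a smaller class, and our kernels can be perturbed as follows.

- A kernel $e^{-t}P(t)$, with $P$ a polynomial, is the limit of the normalized kernels $e^{-t}P((1-e^{-\epsilon t})/\epsilon)$. These have the same orders and simple real poles.
- The kernels in (7) and Appendix B are strictly positive on $(0,\infty)$ and have a simple real pole strictly to the right of all other poles. Their leading terms at zero and at infinity vary continuously with $a$, so they stay positive under small real perturbations of $a$.
- A small change of scale separates the poles of two convolved factors. Convolution with fast exponential densities raises $\deg a$ to $p$.

## 5. Best approximation of the autocorrelation by a CARMA(p,q)-Hawkes process

In continuous time, the first- and second-order properties of a Hawkes process determine its kernel (Bacry and Muzy 2014). The autocorrelation of counts carries less information. It is subject to aliasing (Cheysson and Lang 2022), and it does not detect excitation at very short delays. Lower bounds therefore need two further steps. The first is a stability estimate that allows any branching ratio in the fitted model.

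**Lemma 6.** *Let $0<r<1$, let $L\ge2$ be an integer, and let $F^*$ be a law on the positive multiples of $L$. Let $Y^*$ and $Y$ be the geometric sums for $(r,F^*)$ and for an arbitrary pair $(\eta,F)$. If $\|\rho_{\eta,F}-\rho_{r,F^*}\|_1\le\varepsilon$ with $0<\varepsilon\le c_r$, then*
$$|\mathbb Ee^{-sY}-\mathbb Ee^{-sY^*}|\le C_r\,\varepsilon\,(1+|s|),\qquad\operatorname{Re}s\ge0 .$$

*Proof.* Since $v=\rho/\|\rho\|_1$ and $\|\rho\|_1\ge1$, we have $\|v-v^*\|_1\le2\varepsilon$. Because $L\ge2$,
$$\langle x\rangle:=\min\{1,\operatorname{dist}(x,L\mathbb Z)\}=\sum_{d\notin L\mathbb Z}\Lambda(x-d).$$
As $v^*$ vanishes off $L\mathbb Z$, the difference $Z=Y-Y'$ satisfies $\mathbb E\langle Z\rangle\le2\varepsilon$.

Put $y=8\varepsilon/(1-r)^2$. For small $\varepsilon$, Markov's inequality gives
$$\mathbb P(|Z|\le y)\ge v(0)-2\varepsilon/y\ge(1-r)^2/2 .$$
A renewal measure satisfies $U([t,t+2y])\le U([0,2y])$ for every $t$, as one sees by conditioning on the first visit to the interval. Hence $\mathbb P(Y'\le2y)\ge(1-r)^2/2$. By independence,
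$$\mathbb E\langle Y\rangle\le2y+\frac{\mathbb E\langle Z\rangle}{\mathbb P(Y'\le2y)}\le C_r\varepsilon .$$

Let $\tilde Y$ be a point of $L\mathbb Z$ nearest to $Y$, and put $\varphi(z)=\mathbb Ez^{\tilde Y}$ and $\varphi^*(z)=\mathbb Ez^{Y^*}$. Then
$$|\mathbb Ee^{-sY}-\varphi(e^{-s})|\le(2+|s|)\,\mathbb E\langle Y\rangle,\qquad\operatorname{Re}s\ge0.\tag{11}$$
We measure functions on the unit circle by the sum of the moduli of their Fourier coefficients, which is a Banach algebra norm. By (4), $|\varphi|^2-|\varphi^*|^2$ has norm at most $C_r\varepsilon$. By (2), $1/\varphi^*$ has norm at most $2/(1-r)$. Consequently $|\varphi/\varphi^*|^2-1$, and for small $\varepsilon$ also $\log|\varphi/\varphi^*|^2$, has norm at most $C_r\varepsilon$. In particular, $|\varphi|\ge(1-r)/4$ on the circle.

Formula (2) shows that $\operatorname{Re}\mathbb Ee^{-sY}\ge|\mathbb Ee^{-sY}|^2$. Apply (11) with $s=i\omega$ and $|\omega|\le\pi$. For small $\varepsilon$ it gives $\operatorname{Re}\varphi>0$ on the circle, and hence in the disc.

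Thus $\log(\varphi/\varphi^*)$ is analytic in the disc, continuous on its closure, and has real Taylor coefficients $d_k$. The norm of $\log|\varphi/\varphi^*|^2$ equals $2\sum_k|d_k|$. Therefore $|\varphi-\varphi^*|\le C_r\varepsilon$ on the closed disc, and (11) completes the proof. ∎

The second step extends Lemma 4 to an unknown constant term, which represents the undetected excitation near delay zero.

**Lemma 7.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $g\in\mathcal G(p,q)$, $\beta>-1$ and $0\le\ell\le M$. Suppose that*
$$|(1+\beta)\hat g(s)-\beta-\hat F_{M,\ell}(s)|\le\varepsilon_1\qquad\text{for }\operatorname{Re}s\ge0,\ |s|\le\Omega .$$
*Then the conclusions of Lemma 4 hold.*

*Proof.* Define $K_0$ by $e^{-K_0}=\varepsilon_0/16$, and put $\varepsilon_1=e^{-4K_0}/24$. If $|\beta|\le\varepsilon_0/4$, Lemma 4 applies directly. Otherwise we show that $M\Omega\le C(q+1)$, which implies both conclusions. We may assume $M\Omega\ge8K_0$.

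Take $x=K_0/M$ if $e^{-K_0\ell/M}\ge3/4$, and $x=4K_0/M$ otherwise. Then
$$\hat F_{M,\ell}(x+i\omega)=e^{-Mx}e^{-iM\omega}\bigl(\tfrac13+\zeta e^{-i\ell\omega}\bigr),$$
where $\zeta=\frac23e^{-\ell x}$ is at least $\frac12$ in the first case and at most $\frac14$ in the second. The modulus of this function lies between $2\varepsilon_1$ and $\varepsilon_0/16$. Its argument decreases by at least $M\Omega-\pi$ over $I=[-\Omega/2,\Omega/2]$.

Put $z(\omega)=(1+\beta)\hat g(x+i\omega)-\beta$. On $I$ we have $0<|z|<|\beta|/2$, and $\arg z$ decreases by at least $M\Omega-2\pi$. So $\hat g(x+i\omega)$ is real at no fewer than $M\Omega/\pi-3$ points of $I$, and is not identically real. At the same time it does not vanish on $I$, and its own argument changes there by at most $\pi/3$.

Let $p'=\deg a$. Let $P(\omega)$ be the polynomial $b(x+i\omega)\,a(x-i\omega)$ with its real roots divided out. Its imaginary part has at most $p'+q$ real zeros. The $p'$ roots coming from $a$ lie on one side of the real axis, so $\arg P$ changes by at least $\pi(p'-q)$ in absolute value over $\mathbb R$. At most $\pi/3$ of this change occurs on $I$. Hence $\operatorname{Im}P$ has at least $p'-q-3$ zeros outside $I$, and at most $2q+3$ in $I$. It follows that $M\Omega\le\pi(2q+6)$. ∎

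**Proposition 3.** *Fix $0<r<1$. Let $M\ge0$ and $\ell\ge6$, or let $\ell=0$ and $M\ge2$ be an integer. Then, for all $0\le q<p$,*
$$c_r\min\{1,\mathcal E_{p,q}(M,\ell)\}\le\sup_{F\in\mathcal P(M,\ell)}\ \inf_{\substack{0<\eta<1\\ g\in\mathcal G(p,q)}}\|\rho_{\eta,g}-\rho_{r,F}\|_1\le C_r\min\{1,\mathcal E_{p,q}(M,\ell)\}.$$
*The upper bound holds for all $M,\ell\ge0$. The same statements hold with $\mathcal G_{\mathbb R}$ and $\mathcal E^{\mathbb R}$.*

*Proof.* The upper bound follows from Lemma 1 and Proposition 2, with $\eta=r$.

For the lower bound, first suppose that $0\le\ell\le M$, that $M>0$, and that both are multiples of an integer $L\ge2$. Suppose that $\|\rho_{\eta,g}-\rho_{r,F_{M,\ell}}\|_1\le\varepsilon$ with $\varepsilon>0$. Define $\beta$ by $1+\beta=\frac{\eta(1-r)}{r(1-\eta)}$. By (2),
$$(1+\beta)\hat g(s)-\beta-\hat F_{M,\ell}(s)=\frac{1-r}{r}\Bigl(\frac1{\mathbb Ee^{-sY^*}}-\frac1{\mathbb Ee^{-sY}}\Bigr),$$
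and $|\mathbb Ee^{-sY^*}|\ge(1-r)/2$. For a sufficiently small $c_r$ and $\varepsilon\le c_r$, Lemma 6 shows that the hypothesis of Lemma 7 holds with $\Omega=c_r/\varepsilon$. Thus, in all cases,
$$\|\rho_{\eta,g}-\rho_{r,F_{M,\ell}}\|_1\ge c_r\min\{1,\mathcal E_{p,q}(M,\ell)\},\tag{12}$$
and likewise for real roots. Taking $L=M$ settles the case $\ell=0$.

Now let $M\ge0$ and $\ell\ge6$ be arbitrary. Let $M_2$ be the largest even integer not exceeding $M+\ell$, and put $\ell'=2\lfloor(M_2-M)/4\rfloor$ and $M'=M_2-\ell'$. Then $\ell'\ge\ell/6$ and $M'\ge\max\{M,\ell'\}$. Apply (12), with $L=2$, to $F_{M',\ell'}\in\mathcal P(M,\ell)$. ∎

**Remark 3.** For $\ell>0$, Lemma 1 shows that the supremum is unchanged if $F$ is required to have a smooth density. The lower bound thus concerns ordinary Hawkes processes.

## 6. Application to seasonal autocorrelations

For an integer $M\ge2$, formula (3) gives $\rho_{r,\delta_M}(d)=r^{|d|/M}$ when $M$ divides $d$, and zero otherwise. This is the autocorrelation of a seasonal autoregression with period $M$. By Proposition 3, for fixed $r$ and small $\varepsilon$, the least $p$ that reproduces it with error $\varepsilon$ has the following order.

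| Model | Real eigenvalues | Arbitrary eigenvalues |
|---|---|---|
| CAR(p)-Hawkes | $(M/\varepsilon)^2$ | $(M/\varepsilon)^{3/2}$ |
| CARMA(p,q)-Hawkes, $q+1\le M/\varepsilon$ | $(M/\varepsilon)^2/(q+1)$ | $(M/\varepsilon)^{3/2}/\sqrt{q+1}$ |
| CARMA(p,p−1)-Hawkes | $M/\varepsilon$ | $M/\varepsilon$ |

A second echo changes the conclusion. Suppose that the excitation acts at lags $M$ and $2M$, and that the later echo is twice as strong. By (12), every CARMA(p,q)-Hawkes process has error at least $c_r\min\{1,M/(q+1)\}$, however large $p$ is. Hence a family with bounded moving average order cannot approximate all Hawkes autocorrelations. By Proposition 3, a family with $q\to\infty$ approximates all those with a compactly supported kernel.

## 7. Conclusion

We have determined, up to constant factors, the worst-case accuracy of the CARMA(p,q)-Hawkes model for every pair of orders, both for the kernel and for the autocorrelation of the counts. For a given number of parameters, the best order of accuracy is reached by taking $q$ proportional to $p$. When $q$ is much smaller than $p$, complex eigenvalues improve the rate at which a latency is resolved. Propositions 1 and 2 concern only the kernel, so they apply equally to non-negative Lévy-driven CARMA models and to matrix-exponential laws. We have not optimized the constants, and the bounds are not intended as numerical guidance at small orders.

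## Appendix A. Proof of the estimates for the Bessel kernel

We prove Lemma 5.

(a) The positive zeros $j_k$ of $J_\nu$ exceed $\nu$, and $J_\nu(t)$ is a positive multiple of $t^\nu\prod_k(1-t^2/j_k^2)$ (Watson 1944, §§15.3, 15.41). So $\gamma>0$ on $(0,\nu]$, and $y(t)=tJ_\nu'(t)/J_\nu(t)$ has negative derivative there, with $y(0)=\nu$.

Bessel's equation reads $ty'=\nu^2-t^2-y^2$. Hence $y^2>\nu^2-t^2$, and $y$ stays positive. Therefore
$$\frac{\gamma'(t)}{\gamma(t)}=\frac\nu t-1+\frac{y(t)}t\ge\frac{\sqrt{\nu^2-t^2}}{\nu}\ge\sqrt{1-t/\nu}.$$

(b) The inclusion holds because $2ns^2\le n/2$ and $ns^2/7\ge2C_0/7>\frac12$. For $0<x\le1$, the identity
$$|(1+x+i\omega)^2+1|^2=\bigl((1+x)^2+1\bigr)^2+2\bigl((1+x)^2-1\bigr)\omega^2+\omega^4$$
and Bernoulli's inequality give
$$|A(x+i\omega)|\le A(x)\bigl(1+\tfrac{4}{25}x\omega^2\bigr)^{-n/2}\le A(x)\bigl(1+\tfrac2{25}nx\omega^2\bigr)^{-1}.\tag{13}$$
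By Laplace inversion, $|\gamma(t)|\le C(nx)^{-1/2}A(x)e^{xt}$.

Use this bound with $x=s/2$ to the right of $I_s$, and with $x=2s$ to the left. The integral in (b) is then at most
$$C(ns^3)^{-1/2}A(s)\Bigl(e^{\,ns^3/14-n\kappa(s)+n\kappa(s/2)}+e^{-2ns^3+n\kappa(2s)-n\kappa(s)}\Bigr).$$
On $[0,\frac12]$ we have $\kappa'(x)\ge x^2/4$, so $\kappa(s)-\kappa(s/2)\ge7s^3/96\ge s^3/14$. Also $\kappa(2s)\le4s^3/3$. Both exponents are therefore non-positive, and a large $C_0$ gives the claim. ∎

## Appendix B. Proof of the upper bound for large moving average order

We prove (10). We start from a narrow Laguerre kernel and use $\gamma_x$ to delay it by $n$. A polynomial factor cancels most of the resulting distortion. The remaining error is pointwise smaller than a tiny multiple of $g_0$, and adding such a multiple restores positivity.

Let $K\ge10$ be an absolute constant, to be fixed in Step 4. Until then, the constants $C$ do not depend on $K$. Define $w$ and $x$ by
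$$n(2K^2w)^3=m,\qquad x=w/2 .$$
Since $m\le n/8$, we have $2K^2w\le\frac12$. We take $m_*\ge64K^6C_0$, so that $nx^3\ge C_0$ and $g_0$ is defined by (7).

**Step 1: the corrected kernel.** Put $k(t)=w\,k_{2m,m}(wt)$, with $k(t)=0$ for $t<0$. By Lemma 2(a),
$$D(k)\le17m/w,\qquad\sigma(k)\le7/w .$$
The transform $\hat k(s)$ is a polynomial in $z=(1+s/w)^{-1}$ of degree $4m+1$, divisible by $z^{2m+1}$. It is bounded by one on $|z-\frac12|\le\frac12$, which corresponds to the right half-plane. By the maximum principle outside this disc, it is bounded by $3^{4m+1}$ on $|z-\frac12|\le\frac32$.

The larger disc contains the unit disc and the image of $\operatorname{Re}s\ge-x$. With Schwarz's lemma we get
$$|\hat k(s)|\le C^m\quad(\operatorname{Re}s\ge-x),\qquad|\hat k(s)|\le C^m(w/|s|)^{2m+1}\quad(|s|\ge2w).\tag{14}$$

We have $\hat\gamma_x(s)=A(s+w)/A(w)$. The entire function $\Psi(s)=e^{-ns}/\hat\gamma_x(s)$ equals $e^{n\kappa(w)-n\kappa(s+w)}$ on $|s|\le K^2w$, and is bounded there by $e^m$. Let $T$ be its Taylor polynomial of degree $m-1$ at zero. Cauchy's estimates give
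$$|\Psi(s)-T(s)|\le2e^mK^{-m}\qquad(|s|\le Kw).\tag{15}$$
They also give $|T(s)|\le me^m(|s|/(Kw))^{m-1}$ for $|s|\ge Kw$. Hence, by (14),
$$(1+|T(s)|)\,|\hat k(s)|\le(C/K)^m(w/|s|)^2\qquad(|s|\ge Kw).\tag{16}$$

Let $f$ be the real function on $(0,\infty)$ with the strictly proper transform $T\hat k$, and put
$$E(t)=(\gamma_x*f)(t)-k(t-n),\qquad\text{so that}\qquad\hat E=\hat\gamma_x\,\hat k\,(T-\Psi).$$
We claim that
$$|E(t)|\le K(C/K)^m g_0(t)\qquad\text{for all }t>0.\tag{17}$$
We prove this separately on the two sides of $t_0=\nu(1-9K^2w^2)$.

**Step 2: the range $t\ge t_0$.** On the line $\operatorname{Re}s=-x$, inequality (13) gives
$$|e^{ns}\hat\gamma_x(s)|\le e^{n\kappa(x)-n\kappa(2x)}\le1 .$$
On this line, $|e^{ns}\hat E(s)|\le(C/K)^m$ for $|s|\le Kw$, by (14) and (15). For $|s|\ge Kw$ it is bounded by the left side of (16). Laplace inversion yields
$$|E(t)|\le Kw\,(C/K)^me^{-x(t-n)}.\tag{18}$$

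To bound $g_0$ from below, apply Lemma 5(b) with $s=10Kw$. This value satisfies $s\le\frac12$ and $C_0\le ns^3\le m$. Moreover $I_s\subset(0,t_0]$, because
$$\frac{ns^2}7-9\nu K^2w^2\ge\frac{ns^2}{20}\ge\frac{C_0}{10}>\frac12 .$$
For $t_0\le t\le\nu$, the positivity of $\gamma$ gives
$$G(t)\ge e^{(s-x)(n-2ns^2)}\int_{I_s}e^{-sy}\gamma(y)\,\mathrm dy\ge\tfrac34e^{-nx-2m}.$$
By (8), the same bound holds for $t\ge\nu$. Since $A(2x)\le e^{-2nx+m}$, formula (7) gives
$$g_0(t)\ge\tfrac34\,x\,e^{-3m}e^{-x(t-n)}\qquad(t\ge t_0).$$
Together with (18), this proves (17) in this range.

**Step 3: the range $t\le t_0$.** Here $k(t-n)=0$. Inversion of (16) on the line $\operatorname{Re}s=Kw$ gives
$$|f(y)|\le w(C/K)^me^{Kwy}.$$
By Lemma 5(a), $\gamma'/\gamma\ge3Kw$ on $(0,t_0]$. Hence $V(y)=e^{-2Kwy}\gamma_x(y)$ is positive and increasing there, and
$$\begin{aligned}
\int_0^t\gamma_x(t-y)e^{Kwy}\,\mathrm dy&=3e^{2Kwt}\int_0^{t/3}V(t-3y)e^{-3Kwy}\,\mathrm dy\\
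&\le3e^{2Kwt}\int_0^{t}V(t-y)e^{-3Kwy}\,\mathrm dy\\
&=3\int_0^t\gamma_x(t-y)e^{-Kwy}\,\mathrm dy\le\frac3x\,g_0(t).
\end{aligned}$$
Thus $|E(t)|\le6(C/K)^mg_0(t)$, which completes the proof of (17).

**Step 4: positivity, orders and moments.** Fix $K$ so large that $C/K\le\frac12$ in (17). Put $\epsilon=K2^{-m}$, and enlarge $m_*$ so that $\epsilon\le\frac12$. Define
$$g=\frac{\gamma_x*f+2\epsilon g_0}{1+2\epsilon}.$$
Since $T(0)=1$, this function has integral one. By (17),
$$k(t-n)+\epsilon g_0(t)\le(1+2\epsilon)g(t)\le k(t-n)+3\epsilon g_0(t),\tag{19}$$
so it is a strictly positive density. Its transform is proportional to
$$A(s+w)\Bigl(T(s)\hat k(s)+\frac{2\epsilon x}{s+x}\Bigr).$$
The second factor is strictly proper with denominator $(s+w)^{4m+1}(s+x)$. Hence $g\in\mathcal G(2n+4m+2,4m+1)$, and its rightmost pole is the simple pole $-x$.

The first inequality in (19) gives $D(g)\ge n/2$. By (9) and $nw^3\le m$, both $|D(g_0)-n|$ and $\sigma(g_0)$ are at most $Cm/w$. The second inequality in (19) then gives
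$$\sigma(g)^2\le\int\bigl(t-n-D(k)\bigr)^2g(t)\,\mathrm dt\le\frac{49+C\epsilon m^2}{w^2}\le\frac C{w^2}.$$
Therefore $\sigma(g)/D(g)\le C/(nw)\le Cn^{-2/3}m^{-1/3}$, which is (10). ∎
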